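\documentclass{amsart}
\usepackage{amsfonts,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{prop}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{cor}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\newcommand{\T}{\mathfrak{T}}
\newcommand{\dgh}{d_{GH}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dis}{dis}

\begin{document}

\title[Unchaining with optimal stability]{Unchaining hierarchical clustering methods with optimal Gromov--Hausdorff stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We define a family of hierarchical clustering methods, neck linkage or $NL(\lambda)$. The method $NL(1)$ satisfies the unchaining theorem that Mart\'{\i}nez-P\'erez proved for $SL(\alpha)$, for all $\alpha$ at once and with any number of chaining edges. While $SL(\alpha)$ is discontinuous and NP-hard to compute, $NL(1)$ is $3$-Lipschitz in the Gromov--Hausdorff distance and runs in polynomial time. We find the exact Lipschitz constant needed to separate two chained blocks of given gap, width and depth, and we prove that $NL(\lambda)$ is optimal for every $\lambda$. A local version, $NL^*(\kappa)$, treats any number of blocks and the chaining through smaller blocks, again with an optimal constant. In contrast, the original bridge-unchaining property is incompatible with stability under mild assumptions.
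\end{abstract}

\maketitle

\begin{footnotesize}
Keywords: Hierarchical clustering, chaining effect, weakly unchaining, Gromov--Hausdorff stability.

MSC: 62H30, 68T10.
\end{footnotesize}

\tableofcontents

\section{Introduction}

A \textit{hierarchical clustering} ($HC$) \textit{method} turns a finite metric space into a nested family of partitions or, equivalently, into an ultrametric on the same set.

Kleinberg's impossibility theorem \cite{Kle} concerns methods that return one partition. The hierarchical setting leaves more room; see \cite{CM} and, recently, \cite{KDGT}. Carlsson and M\'emoli \cite{CM} characterized single linkage, $SL$, and proved that it is $1$-Lipschitz in the Gromov--Hausdorff distance. However, $SL$ suffers from the \textit{chaining effect}: one short edge is enough to merge two clusters before they have formed.

Mart\'{\i}nez-P\'erez \cite{M1} made this effect precise and proposed two remedies. His method $SL(\alpha)$ is \textit{weakly unchaining}: it detects two blocks with dense cores that are chained by a single edge \cite[Theorem 6.11]{M1}. The variant $SL^*(\alpha)$ is designed to be also \textit{$\alpha$-bridge-unchaining}, a property about chains of isolated points. As he points out, both methods lose the stability of $SL$. In \cite{M2} he showed that, under general hypotheses, instability cannot be avoided when the single linkage rule is combined with a test that accepts or refuses the merger of two blocks. See also \cite{M3}.

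Other treatments of chaining count points or use additional data. Robust single linkage \cite{CDKL} and the algorithm of Balcan, Liang and Gupta \cite{BLG} rely on numbers of neighbors, which the Gromov--Hausdorff distance does not control. The stability theorems of \cite{CM2} and \cite{RS} are for spaces that carry a function or a measure. As far as we know, no weakly unchaining method has been shown to be even continuous in the Gromov--Hausdorff distance.

Our aim is to construct such methods and to find out exactly how much stability the unchaining costs. We work with \textit{admissible} methods, those that fix ultrametric spaces and never merge two points earlier than $SL$ does. Average linkage, complete linkage, $SL(\alpha)$ and $SL^*(\alpha)$ are all admissible \cite{M3}.

The method \textit{$\lambda$-neck linkage}, $NL(\lambda)$, delays an edge according to how long it remains the middle edge of an induced path on four vertices in the Rips filtration. It is admissible, $(2\lambda+1)$-Lipschitz and computable in $O(n^4)$ operations. See Theorem \ref{Th: stable}. Two ingredients have precedents. Running $SL$ on modified edge lengths is the scheme of robust single linkage \cite{CDKL}, and induced paths on four vertices were used in \cite{Jia} to locate the edges between communities of an unweighted network.

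We prove that $NL(1)$ satisfies both conclusions of \cite[Theorem 6.11]{M1}, for every $\alpha$ and at the same level of the dendrogram. The hypotheses are weaker: there may be many chaining edges, and two points are enough for a core. See Theorem \ref{Th: necks} and Corollary \ref{Cor: weakly}. When the hypothesis on the cores is expressed in terms of the metric, no admissible method with a Lipschitz constant below $3$ is weakly unchaining. See Theorem \ref{Th: three}.

The cores can also be dropped altogether. Suppose that two blocks are at distance $a$ and that their larger diameter is $b\geq a$. Let $h$ be the largest number such that each block has a point at distance at least $h$ from the other block, and suppose that $h>b$. An admissible $L$-Lipschitz method can detect all such pairs if and only if
\[
L>1+2\,\frac{b-a}{h-b},
\]
and the one method $NL(\frac{L-1}{2})$ does so for all these triples $(a,b,h)$. See Theorem \ref{Th: sharp}.

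To handle many blocks we define a local version, $NL^*(\kappa)$. It detects chained blocks inside an arbitrary data set, given a margin $\kappa>1$, and this includes blocks chained through points or smaller blocks. Its Lipschitz constant, $\max\{3,\frac{2\kappa}{\kappa-1}\}$, is the best possible for these guarantees. See Theorems \ref{Th: local} and \ref{Th: local sharp}. Our conditions on bridges are geometric and differ from those in \cite{M1}. Some change is necessary: for $\alpha\geq 2$, no continuous, permutation invariant, admissible method is $\alpha$-bridge-unchaining, whether or not it is linkage-based. See Theorem \ref{Th: no bridge}.

The paper is organized as follows. Section \ref{S: background} fixes the notation and Section \ref{S: HC} recalls the methods with which ours are compared. Sections \ref{S: NL} and \ref{S: NL*} define $NL(\lambda)$ and $NL^*(\kappa)$ and prove their stability. Their unchaining properties and the matching lower bounds are in Sections \ref{S: unchaining} and \ref{S: unchaining 2}. Section \ref{S: discussion} discusses the scope of the results.

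\section{Background and notation}\label{S: background}

All metric spaces are finite and nonempty, and $0=t_0<t_1<\cdots$ denote the distances that occur in the space $(X,d)$ under consideration. For $A,B\subset X$, $d(A,B)$ is the least distance from a point of $A$ to a point of $B$, with $d(A,\emptyset)=\infty$.

A \textit{$t$-chain} is a sequence of points in which consecutive terms are at distance at most $t$. A set is \textit{$t$-connected} if any two of its points are joined by a $t$-chain in the set. The maximal $t$-connected sets are the \textit{$t$-components}. The simplices of the \textit{Rips complex} $F_t(Y)$ are the nonempty subsets of $Y$ of diameter at most $t$.

An $HC$ method $\T$ assigns to $(X,d)$ an ultrametric $u=u_X$ on $X$, and we write $\T X=(X,u)$. The associated \textit{dendrogram} is $\theta=\theta_X$, where $\theta(t)$ is the partition into the classes, or \textit{blocks}, of the relation $u(x,y)\leq t$. The method \textit{detects} a partition if that partition equals $\theta(t)$ for some $t$.

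A \textit{correspondence} between $X$ and $Y$ is a set $R\subset X\times Y$ that projects onto both factors. Its distortion and the Gromov--Hausdorff distance are
\[
\dis R=\max_{(x,y),(x',y')\in R}|d_X(x,x')-d_Y(y,y')|,\qquad \dgh(X,Y)=\tfrac12\min_R\dis R .
\]

\begin{definition}
An $HC$ method $\T$ is \textbf{stable} if $X\mapsto \T X$ is continuous for $\dgh$, and \textbf{$L$-stable} if $\dgh(\T X,\T Y)\leq L\,\dgh(X,Y)$ for all $X,Y$. It is \textbf{permutation invariant} if every isometry $X\to Y$ is also an isometry $\T X\to\T Y$.
\end{definition}

Let $S$ be a metric space whose nonzero distances are at least $\eps>0$. An \textit{$\eps$-blow-up} of $S$ is obtained by replacing each point with one or more copies at mutual distance $\eps$. Copies of different points keep their distance in $S$. The result is a metric space, and it is ultrametric if $S$ is. Its Gromov--Hausdorff distance to $S$ is at most $\eps/2$.

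\section{Hierarchical clustering methods}\label{S: HC}

A \textit{weight} on $X$ is a symmetric function $w\colon X\times X\to[0,\infty)$ that vanishes exactly on the diagonal. It defines the ultrametric
\[
\overline w(x,y)=\min_{x=x_0,\dots,x_k=y}\ \max_{1\leq i\leq k} w(x_{i-1},x_i).
\]
The blocks at level $t$ are the components of the graph whose edges are the pairs of weight at most $t$. \textit{Single linkage} is given by $u_{SL}=\overline d$.

\begin{definition}
An $HC$ method is \textbf{admissible} if $u=d$ whenever $d$ is an ultrametric, and $u\geq u_{SL}$ on every space.
\end{definition}

These are the properties $A1$ and $A3$ of \cite{M3}. The next lemma is the argument of \cite[Proposition 26]{CM}.

\begin{lemma}\label{L: closure}
Let $w,v$ be weights on $X,Y$ and let $R$ be a correspondence. If $|w(x,x')-v(y,y')|\leq\eta$ for all $(x,y),(x',y')\in R$, then the same holds for $\overline w,\overline v$.
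\end{lemma}

\begin{proof}
Take an optimal sequence from $x$ to $x'$ and choose a partner in $Y$ for each term, beginning with $y$ and ending with $y'$. This gives $\overline v(y,y')\leq\overline w(x,x')+\eta$. The other inequality is symmetric.
\end{proof}

For an integer $\alpha\geq1$, the method $SL(\alpha)$ of \cite{M1} starts from the singletons. At level $t_i$ it joins two blocks $B,B'$ of level $t_{i-1}$ when some simplex $\Delta$ of $F_{t_i}(B\cup B')$ meets both and
\begin{equation}\label{Eq: SLalpha}
\alpha\dim\Delta\geq\min\{\dim F_{t_i}(B),\dim F_{t_i}(B')\}.
\end{equation}
The components of the resulting graph are the blocks on $[t_i,t_{i+1})$. The efficiency of this method is left as a question in \cite{M1}.

\begin{prop}
For every fixed $\alpha$, computing $SL(\alpha)$ is NP-hard.
\end{prop}

\begin{proof}
Let $H$ be a graph with vertex set $V$ and clique number $\omega$, and let $1\leq q\leq\#V$. Put $X=V\sqcup\{p\}\sqcup K$ with $\#K=\#V+1$. The distance is $2$ inside $K$ and between $p$ and $V$. It is $3$ between adjacent vertices of $H$, and between $p$ and $q$ chosen points of $K$. All other distances are $4$.

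At level $2$ the blocks are $V\cup\{p\}$ and $K$. At level $3$ their Rips complexes have dimensions $\omega$ and $\#V\geq\omega$, and the largest simplex meeting both has dimension $q$. So they merge at level $3$ if and only if $\omega\leq\alpha q$. The clique problem \cite{Karp} reduces to deciding whether this fails, since adding universal vertices makes the threshold a multiple of $\alpha$.
\end{proof}

\section{$\lambda$-neck linkage hierarchical clustering: $NL(\lambda)$}\label{S: NL}

When an edge $\{x,y\}$ chains two clusters, there is a point behind $x$ that is far from $y$, and a point behind $y$ that is far from $x$. We measure this as follows.

A \textit{path over} $(x,y)$ is a quadruple $\pi=(x',x,y,y')$ of points of $X$, not necessarily distinct. Its \textit{birth} and \textit{death} are
\begin{align*}
\beta(\pi)&=\max\{d(x',x),\,d(x,y),\,d(y,y')\},\\
\delta(\pi)&=\min\{d(x',y),\,d(x,y'),\,d(x',y')\}.
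\end{align*}
Thus $\pi$ is an induced path in the $1$-skeleton of $F_t(X)$ exactly when $\beta(\pi)\leq t<\delta(\pi)$.

\begin{remark}\label{R: basic}
The trivial path $(x,x,y,y)$ has $\beta=\delta=d(x,y)$. Every path over $(x,y)$ satisfies $\delta(\pi)-\beta(\pi)\leq d(x',y)-d(x',x)\leq d(x,y)$. If $d$ is an ultrametric, then $\delta(\pi)\leq d(x',y)\leq\beta(\pi)$.
\end{remark}

\begin{definition}
For a real number $\lambda\geq0$ and $x,y\in X$, let
\begin{equation}\label{Eq: w}
w_\lambda(x,y)=\max_{\pi}\ \min\big\{\delta(\pi),\ d(x,y)+\lambda(\delta(\pi)-\beta(\pi))\big\},
\end{equation}
where $\pi$ ranges over the paths over $(x,y)$. The method $NL(\lambda)$ is given by $u=\overline{w_\lambda}$. We denote its dendrogram by $\theta_\lambda$.
\end{definition}

Reversing the paths shows that $w_\lambda$ is symmetric. By Remark \ref{R: basic},
\begin{equation}\label{Eq: bounds}
d\leq w_\lambda\leq(1+\lambda)d .
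\end{equation}
Hence $w_\lambda$ is a weight, and $NL(0)=SL$.

\begin{theorem}\label{Th: stable}
$NL(\lambda)$ is admissible and permutation invariant, and it can be computed on $n$ points with $O(n^4)$ arithmetic operations and comparisons. For every correspondence $R$ between $X$ and $Y$ and all $(x_1,y_1),(x_2,y_2)\in R$,
\begin{equation}\label{Eq: stable}
|u_X(x_1,x_2)-u_Y(y_1,y_2)|\leq L\dis R,
\end{equation}
where $L=2\lambda+1$. In particular, $NL(\lambda)$ is $(2\lambda+1)$-stable.
\end{theorem}

\begin{proof}
By (\ref{Eq: bounds}), $u\geq u_{SL}$. If $d$ is an ultrametric, then $w_\lambda=d$ by Remark \ref{R: basic}, so $u=\overline d=d$. Permutation invariance is clear. There are $n^4$ paths, and $\overline{w_\lambda}$ is read from a minimum spanning tree for $w_\lambda$.

Given a path over $(x_1,x_2)$, choose partners in $Y$ for its two ends. We get a path over $(y_1,y_2)$ in which each of the six distances has changed by at most $\dis R$. The same bound holds for the changes in $\beta$ and $\delta$. So the minimum in (\ref{Eq: w}) changes by at most $(2\lambda+1)\dis R$. By symmetry,
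\[
|w_\lambda(x_1,x_2)-w_\lambda(y_1,y_2)|\leq(2\lambda+1)\dis R .
\]
This includes the cases $x_1=x_2$ and $y_1=y_2$, because paths may repeat points. Now apply Lemma \ref{L: closure}.
\end{proof}

\begin{cor}\label{Cor: noise}
Suppose that a method satisfies (\ref{Eq: stable}) and that $\theta_X(t)=\{B_1,\dots,B_k\}$ for $r\leq t<r'$. If $R$ is a correspondence between $X$ and $Y$ with $2L\dis R<r'-r$, then $R(B_1),\dots,R(B_k)$ are the blocks of $\theta_Y(r+L\dis R)$.
\end{cor}

\begin{proof}
Partners of points in the same $B_i$ have $u_Y\leq r+L\dis R$. Partners of points in different blocks have $u_Y\geq r'-L\dis R>r+L\dis R$.
\end{proof}

\begin{example}
In the Euclidean plane let $B_1=\{(-5,0),(-14,0),(-10,12)\}$, let $B_2$ be its reflection in the vertical axis, and let $X=B_1\cup B_2$. Single linkage merges $(-5,0)$ and $(5,0)$ at level $10$, when $(\pm10,12)$ are still singletons. So it misses $\{B_1,B_2\}$.

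The four points on the horizontal axis form a path with $\beta=10$ and $\delta=19$. Hence the chaining edge has $w_1\geq19$, and all other pairs in $B_1\times B_2$ are at distance at least $19$. Inside each block, $w_1\leq13$ by Lemma \ref{L: cohesion} below. Thus $\theta_1(t)=\{B_1,B_2\}$ for $13\leq t<19$.
\end{example}

\section{Chaining among many blocks: $NL^*(\kappa)$}\label{S: NL*}

In $NL(\lambda)$ an edge can be delayed by points that are very far from it. This does no harm to a partition into two blocks, but it may delay the formation of a block that lies between two others. We therefore discard the paths whose birth is at least $\kappa$ times the length of the middle edge. To keep stability, the cutoff is gradual.

\begin{definition}
For $\kappa>1$ and $x,y\in X$, let
\begin{equation}\label{Eq: w*}
w^*_\kappa(x,y)=d(x,y)+\max_\pi\ \min\Big\{\delta(\pi)-\beta(\pi),\ \frac{\kappa\, d(x,y)-\beta(\pi)}{\kappa-1}\Big\},
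\end{equation}
where $\pi$ ranges over the paths over $(x,y)$. The method $NL^*(\kappa)$ is given by $u=\overline{w^*_\kappa}$. We denote its dendrogram by $\theta^*_\kappa$.
\end{definition}

By Remark \ref{R: basic}, $d\leq w^*_\kappa\leq2d$, and $w^*_\kappa=d$ if $d$ is an ultrametric.

\begin{theorem}\label{Th: stable*}
$NL^*(\kappa)$ is admissible, permutation invariant and computable in $O(n^4)$ operations. It satisfies (\ref{Eq: stable}) with
\[
L=L_\kappa:=\max\Big\{3,\ \frac{2\kappa}{\kappa-1}\Big\}.
\]
\end{theorem}

\begin{proof}
The contribution of a path to (\ref{Eq: w*}) is the minimum of
\[
d(x,y)+\delta(\pi)-\beta(\pi)\qquad\text{and}\qquad\frac{(2\kappa-1)d(x,y)-\beta(\pi)}{\kappa-1}.
\]
If the distances change by at most $\eta$, these change by at most $3\eta$ and $\frac{2\kappa}{\kappa-1}\eta$. The rest is as in Theorem \ref{Th: stable}.
\end{proof}

\section{Unchaining properties of $NL(\lambda)$}\label{S: unchaining}

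We first recall the setting of \cite[Section 6]{M1}. A partition $\{B_1,B_2\}$ of $X$ into $b$-connected sets is \textit{$(a,b)$-chained by a single edge} if some $(x_0,y_0)\in B_1\times B_2$ has $d(x_0,y_0)=a\leq b$ and every other pair in $B_1\times B_2$ is at distance greater than $b$. Write $a=t_j$. By \textit{$\alpha$-cores} we mean sets $N_1\subset B_1$ and $N_2\subset B_2$ with $x_0\in N_1$, $y_0\in N_2$ and $\dim F_a(N_s)>\alpha$ for $s=1,2$.

The definitions in \cite{M1} also prescribe the least $t$ for which $B_1$ is $t$-connected, as $b$ in Definition 6.1 and as $a$ in Definition 6.2. Our positive results do not need this normalization, and the spaces in Theorem \ref{Th: three} fit either version.

\begin{definition}
An $HC$ method is \textbf{weakly unchaining for $\alpha$} if it detects every partition $\{B_1,B_2\}$ as above for which $\diam B_1,\diam B_2\leq b$ and there are $\alpha$-cores, each contained in a block of $\theta(t_{j-1})$.

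It is \textbf{intrinsically unchaining for $\alpha$} if the same holds with ``a block of $\theta(t_{j-1})$'' replaced by ``a $t_{j-1}$-component of $X$''.
\end{definition}

The first notion is \cite[Definition 6.9]{M1}. Theorem 6.11 of \cite{M1} says the following about the dendrogram $\theta$ of $SL(\alpha)$. If there are $\alpha$-cores contained in blocks of $\theta(t_{j-1})$, then $\theta(b)$ refines $\{B_1,B_2\}$, with equality when both diameters are at most $b$.

\begin{remark}\label{R: intrinsic}
The hypothesis of the first notion depends on the method, which can avoid it by not merging the cores. So the second notion is the appropriate one for lower bounds. It implies the first when $u\geq u_{SL}$.

It also holds for $SL(\alpha)$. Indeed, let $C$ be the block of $x_0$ at level $t_{j-1}$. If $C$ is a whole $t_{j-1}$-component, it contains $N_1$. Otherwise (\ref{Eq: SLalpha}) failed at that level for an edge $\Delta$ leaving $C$. Then $\dim F_a(C)>\alpha$, and $C$ can replace $N_1$. The same argument applies to $y_0$.
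\end{remark}

We replace the single edge and its cores by a condition on four points.

\begin{definition}
An edge $\{x,y\}$ of $F_t(X)$ is a \textbf{$t$-neck} if there are $x',y'\in X$ such that
\[
d(x',x),\,d(y,y')\leq d(x,y)\qquad\text{and}\qquad d(x',y),\,d(x,y'),\,d(x',y')>t .
\]
Equivalently, some path $\pi$ over $(x,y)$ has $\beta(\pi)=d(x,y)$ and $\delta(\pi)>t$.
\end{definition}

\begin{lemma}\label{L: cohesion}
Let $X=B_1\cup B_2$ with $\diam B_1,\diam B_2\leq t$. If $x,y$ lie in the same $B_s$, then $w_\lambda(x,y)\leq t$ for every $\lambda\geq 0$.
\end{lemma}

\begin{proof}
Say $x,y\in B_1$, and let $\pi=(x',x,y,y')$. If $x'\in B_1$, then $d(x',y)\leq t$. If $y'\in B_1$, then $d(x,y')\leq t$. Otherwise $x',y'\in B_2$ and $d(x',y')\leq t$. In every case $\delta(\pi)\leq t$.
\end{proof}

\begin{theorem}\label{Th: necks}
Let $\lambda\geq1$ and let $\{B_1,\dots,B_k\}$ be a partition of $X$. If every edge of $F_t(X)$ between different blocks is a $t$-neck, then $\theta_\lambda(t)$ refines $\{B_1,\dots,B_k\}$. If, in addition, $k=2$ and $\diam B_1,\diam B_2\leq t$, then $\theta_\lambda(t)=\{B_1,B_2\}$.
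\end{theorem}

\begin{proof}
Let $x,y$ lie in different blocks. If $d(x,y)>t$, then $w_\lambda(x,y)>t$ by (\ref{Eq: bounds}). Otherwise there is a path with $\beta(\pi)=d(x,y)\leq t<\delta(\pi)$. Since $\lambda\geq1$, its contribution to (\ref{Eq: w}) is $\delta(\pi)>t$. So no pair of weight at most $t$ joins different blocks. The second assertion follows from Lemma \ref{L: cohesion}.
\end{proof}

\begin{cor}\label{Cor: weakly}
Let $\lambda\geq1$ and let $\{B_1,B_2\}$ be $(a,b)$-chained by a single edge $\{x_0,y_0\}$. Suppose that each of $x_0,y_0$ has another point of its own block within distance $a$. Then $\theta_\lambda(b)$ refines $\{B_1,B_2\}$, with equality if both diameters are at most $b$.

In particular, the $3$-stable method $NL(1)$ is weakly and intrinsically unchaining for every $\alpha$.
\end{cor}

\begin{proof}
Let $x'\in B_1$ and $y'\in B_2$ be those points. The pairs $(x',y_0)$, $(x_0,y')$ and $(x',y')$ are at distance greater than $b$. So $\{x_0,y_0\}$ is a $b$-neck and Theorem \ref{Th: necks} applies.

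Now suppose that there are $\alpha$-cores contained in $t_{j-1}$-components. This is the case if they lie in blocks of $\theta_\lambda(t_{j-1})$, since $u\geq u_{SL}$. A core has more than one point, so some $x'\neq x_0$ has $d(x',x_0)\leq t_{j-1}<a=d(B_1,B_2)$. Hence $x'\in B_1$. The same holds for $y_0$.
\end{proof}

Next we remove every assumption about cores.

\begin{definition}
The \textbf{depth} of a nonempty set $B\subset X$ is $\max_{x\in B}d(x,X\setminus B)$. A partition $\{B_1,B_2\}$ of $X$ has \textbf{type $(a,b,h)$} if its \textbf{gap} $d(B_1,B_2)$ is $a$, its \textbf{width} $\max_s\diam B_s$ is $b$, and the smaller of the two depths is $h$.
\end{definition}

The triangle inequality gives $h\leq a+b$. If $b<a$ there is no chaining, and every $NL(\lambda)$ detects the partition by Lemma \ref{L: cohesion}. We study the case $a\leq b<h$. Here the only restriction on the edges of $F_b(X)$ between the blocks is that they miss at least one point of each block.

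\begin{prop}\label{P: type}
If $\{B_1,B_2\}$ has type $(a,b,h)$ with $a\leq b<h$, then
\[
\theta_\lambda(t)=\{B_1,B_2\}\qquad\text{for }\ b\leq t<\tau:=\min\{h,\ a+\lambda(h-b)\}.
\]
\end{prop}

\begin{proof}
By Lemma \ref{L: cohesion}, it is enough to show that $w_\lambda(x,y)\geq\tau$ for $x\in B_1$ and $y\in B_2$. Put $p=d(x,y)\geq a$. If $p\geq h$, use (\ref{Eq: bounds}).

Otherwise choose $c_s\in B_s$ at distance at least $h$ from the other block, and let $\pi=(c_1,x,y,c_2)$. Then $\delta(\pi)\geq h$ and $\beta(\pi)\leq\max\{b,p\}$. If $p\leq b$, the second term in (\ref{Eq: w}) is at least $a+\lambda(h-b)$. If $b<p<h$, it is at least $p+\lambda(h-p)$. This is an affine function of $p$ whose values at $b$ and at $h$ are at least $\tau$.
\end{proof}

We now show that no admissible method does better. The difficulty is that $L$-stability compares the outputs only up to isometry, so it says nothing directly about a given pair of points. We mark a pair by blowing up all the other points.

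\begin{lemma}\label{L: fibres}
Let $\T$ satisfy $u\geq u_{SL}$. Let $X\to S$ be a surjection between metric spaces such that points in different fibers are at distance at least $c$. If $2\dgh(\T X,\T S)\leq\eta<c$, then every fiber has $u_X$-diameter at most $\eta$.
\end{lemma}

\begin{proof}
Points in different fibers have $u_X\geq u_{SL}\geq c>\eta$. Suppose that two points in one fiber have $u_X>\eta$. Together with one point from each of the other fibers, they give $\#S+1$ points with pairwise $u_X>\eta$. In a correspondence of distortion at most $\eta$, no two of them can share a partner in $S$. This is impossible.
\end{proof}

\begin{lemma}\label{L: marked}
Let $\T$ be $L$-stable, with $L\geq1$ and $u\geq u_{SL}$. Let $d_0,d_1$ be metrics on a set $S$, let $x\neq y$ be points of $S$, and let $m\geq2$. Let $X_0,X_1$ be the $\eps$-blow-ups of $(S,d_0),(S,d_1)$ in which $x,y$ have one copy and every other point has $m$ copies. If $\eps$ is small enough, then
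\[
|u_{X_0}(x,y)-u_{X_1}(x,y)|\leq L\|d_0-d_1\|_\infty .
\]
\end{lemma}

\begin{proof}
Let $c$ be the least nonzero value of $d_0$ and $d_1$, and let $0<\eps<c/L$. For $s\in[0,1]$, let $X_s$ be the same blow-up of the metric $(1-s)d_0+sd_1$, and write $u_s=u_{X_s}$. By $u\geq u_{SL}$ and Lemma \ref{L: fibres}, two distinct copies of the same point have $\eps\leq u_s\leq L\eps$. On the other hand, each of $x,y$ is at $u_s$-distance at least $c$ from every other point.

Let $s,s'$ be so close that
\[
\eta:=L\,|s-s'|\,\|d_0-d_1\|_\infty<\min\{\eps,\ c-L\eps\}.
\]
There is a correspondence $R$ between $\T X_s$ and $\T X_{s'}$ of distortion at most $\eta$. Suppose that $(x,v)\in R$ with $v\notin\{x,y\}$. Let $v'\neq v$ be a copy of the same point as $v$, and choose $z$ with $(z,v')\in R$. Then
\[
0<\eps-\eta\leq u_s(x,z)\leq L\eps+\eta<c,
\]
a contradiction. So all partners of $x$ lie in $\{x,y\}$, and the same holds for $y$. Hence $u_s(x,y)\leq u_{s'}(x,y)+\eta$, and the roles of $s,s'$ can be exchanged. Summing over a fine subdivision of $[0,1]$ proves the lemma.
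\end{proof}

An admissible method fixes ultrametric spaces, so it can be $L$-stable only for $L\geq1$.

\begin{theorem}\label{Th: sharp}
Let $L\geq1$ and $0<a\leq b<h\leq a+b$. The following are equivalent.
\begin{itemize}
\item[i)] Some admissible $L$-stable method detects every partition of type $(a,b,h)$.
\item[ii)] $NL(\frac{L-1}{2})$ detects every partition of type $(a,b,h)$.
\item[iii)] $2(b-a)<(L-1)(h-b)$.
\end{itemize}
\end{theorem}

\begin{proof}
Proposition \ref{P: type} gives iii)$\Rightarrow$ii), and Theorem \ref{Th: stable} gives ii)$\Rightarrow$i).

Assume i). On $S=\{x',x,y,y'\}$ let $d_0(x,y)=a$ and $d_0(x',x)=d_0(y,y')=b$, and let the other three distances be $h$. This is a metric because $h\leq a+b$. Put $e=(h-b)/2\leq a/2$. Let $d_1(x,y)=a-e$, and let all other distances of $d_1$ be $b+e$. Then $d_1$ is an ultrametric and $\|d_0-d_1\|_\infty=e$.

Take $X_0,X_1$ from Lemma \ref{L: marked} with $m=2$. Since $X_1$ is ultrametric, $u_{X_1}(x,y)=a-e$. Therefore
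\[
u_{X_0}(x,y)\leq a+(L-1)e .
\]
In $X_0$, let $B_1$ consist of $x$ and the copies of $x'$, and let $B_2$ be its complement. This partition has type $(a,b,h)$, so it equals $\theta(t)$ for some $t$. The copies of $x'$ are at distance at least $b$ from all other points, so $u\geq u_{SL}$ forces $t\geq b$. Hence $b<u_{X_0}(x,y)\leq a+(L-1)e$, which is iii).
\end{proof}

\begin{theorem}\label{Th: three}
For every $\alpha\geq 1$, there is an admissible $L$-stable method that is intrinsically unchaining for $\alpha$ if and only if $L\geq3$.
\end{theorem}

\begin{proof}
For $L\geq3$, take $NL(1)$. Conversely, let $\T$ be such a method and fix $1<r<a<b<h<2$. On $S=\{x,x',x'',y,y',y''\}$ put
\begin{gather*}
d_0(x,y)=a,\qquad d_0(x,x')=d_0(y,y')=r,\\
d_0(x'',x)=d_0(x'',x')=b,\qquad d_0(y'',y)=d_0(y'',y')=a,
\end{gather*}
and let the remaining distances be $h$. All these values lie in $[1,2]$, so $d_0$ is a metric. Put $e=(h-r)/2$. Let $d_1(x,y)=a-e$, and let all other distances of $d_1$ be $r+e$. Since $0<a-e<r+e$, $d_1$ is an ultrametric. Moreover $\|d_0-d_1\|_\infty=e$. Lemma \ref{L: marked} with $m=\alpha+1$ gives $u_{X_0}(x,y)\leq a+(L-1)e$.

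Let $B_1\subset X_0$ consist of the copies of $x,x',x''$, and let $B_2$ be its complement. The diameter of $B_1$ is $b$, which is also the least $t$ for which it is $t$-connected. For $B_2$ both numbers equal $a$. The two sets are $(a,b)$-chained by the single edge $\{x,y\}$. The point $x$ and the copies of $x'$ form a set of $\alpha+2$ points of diameter $r<a$, and so do $y$ and the copies of $y'$. These sets are $\alpha$-cores contained in $r$-components.

Thus $\theta(t)=\{B_1,B_2\}$ for some $t$. The copies of $x''$ are at distance at least $b$ from all other points, so $t\geq b$. Hence
\[
b<a+(L-1)\frac{h-r}{2}.
\]
Letting $r\uparrow a$ and $h\downarrow b$ gives $L\geq3$.
\end{proof}

\section{Unchaining properties of $NL^*(\kappa)$}\label{S: unchaining 2}

The second assertion of Theorem \ref{Th: necks} fails for three blocks, whatever the method. In a cycle of six points with its path metric, every edge is a $1$-neck. The two perfect matchings are partitions into sets of diameter $1$, and no dendrogram contains both. We therefore ask the blocks for some margin. In what follows $\kappa>1$ is fixed and $t>0$.

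\begin{definition}
A pair of points is \textbf{$t$-tight} if their distance is at most $t/2$, or if they can be named $x,y$ so that every $z\in X$ with $d(z,x)<\kappa t$ satisfies $d(z,y)\leq t$. A set is \textbf{$t$-solid} if any two of its points are joined by a sequence in the set whose consecutive pairs are $t$-tight.
\end{definition}

Singletons and $(t/2)$-connected sets are $t$-solid. So is every set of diameter at most $t$ and depth at least $\kappa t$, because its deepest point forms a $t$-tight pair with each of its other points.

\begin{theorem}\label{Th: local}
Let $B\subset X$ be nonempty, and suppose that every edge of $F_t(X)$ between $B$ and $X\setminus B$ is a $t$-neck. Then $B$ is a union of blocks of $\theta^*_\kappa(t)$. It is a single block in each of the following cases.
\begin{itemize}
\item[a)] $B$ is $t$-solid.
\item[b)] $\diam B\leq t$, and any two points of $X\setminus B$ at distance less than $\kappa t$ from $B$ are within $t$ of each other.
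\end{itemize}
\end{theorem}

\begin{proof}
Let $x\in B$ and $y\notin B$. If $d(x,y)>t$, then $w^*_\kappa(x,y)>t$. Otherwise there is a path with $\beta(\pi)=d(x,y)$ and $\delta(\pi)>t$. For this path the second term of the minimum in (\ref{Eq: w*}) is $d(x,y)$. By Remark \ref{R: basic}, that is at least the first term. So $w^*_\kappa(x,y)\geq\delta(\pi)>t$, which proves the first assertion.

Now let $d(x,y)\leq t$. A path over $(x,y)$ with $\delta(\pi)\leq t$ contributes at most $d(x,y)+\delta(\pi)-\beta(\pi)\leq t$ to $w^*_\kappa(x,y)$. A path with $\beta(\pi)\geq\kappa t$ contributes at most $d(x,y)\leq t$. Hence $w^*_\kappa(x,y)\leq t$ provided that every path $\pi=(x',x,y,y')$ satisfies
\begin{equation}\label{Eq: tight}
\beta(\pi)<\kappa t\ \Longrightarrow\ \delta(\pi)\leq t .
\end{equation}

For a), it is enough to show that $t$-tight pairs have weight at most $t$. If $d(x,y)\leq t/2$, use $w^*_\kappa\leq2d$. In the other case, the choice $z=x$ gives $d(x,y)\leq t$, and the choice $z=x'$ gives (\ref{Eq: tight}).

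For b), let $x,y\in B$ and $\beta(\pi)<\kappa t$. If $x'$ or $y'$ lies in $B$, then $\delta(\pi)\leq\diam B\leq t$. Otherwise both are points of $X\setminus B$ at distance less than $\kappa t$ from $B$, and $\delta(\pi)\leq d(x',y')\leq t$. So (\ref{Eq: tight}) holds.
\end{proof}

\begin{cor}
Corollary \ref{Cor: weakly} holds for $\theta^*_\kappa$ in place of $\theta_\lambda$. In particular, $NL^*(\kappa)$ is weakly and intrinsically unchaining for every $\alpha$. Moreover, when both diameters are at most $b$, the sets $B_1,B_2$ remain blocks of $\theta^*_\kappa(b)$ in every larger space whose other points are at distance at least $\kappa b$ from $B_1\cup B_2$.
\end{cor}

\begin{proof}
We have seen that $\{x_0,y_0\}$ is a $b$-neck. Apply Theorem \ref{Th: local} to $B_1$ and to $B_2$, using case b) when the diameters are at most $b$.
\end{proof}

The next consequence treats the chaining through points or smaller blocks. It has no condition on cardinalities.

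\begin{cor}\label{Cor: bridges}
Let $\{B_1,\dots,B_k\}$ be a partition of $X$ into $t$-solid sets. Suppose that every edge $\{x,y\}$ of $F_t(X)$ between different blocks has the following properties.
\begin{itemize}
\item[i)] It lies on no cycle of length $3$ or $4$ in the $1$-skeleton of $F_t(X)$.
\item[ii)] Each of $x,y$ is within $d(x,y)$ of some point of $X\setminus\{x,y\}$.
\end{itemize}
Then $\theta^*_\kappa(t)=\{B_1,\dots,B_k\}$.
\end{cor}

\begin{proof}
Let $x',y'$ be the points given by ii). By i), they are distinct and none of $\{x',y\}$, $\{x,y'\}$, $\{x',y'\}$ is an edge. So $\{x,y\}$ is a $t$-neck, and Theorem \ref{Th: local} a) applies to each block.
\end{proof}

\begin{example}
Take a path $p,z_0,\dots,z_k,q$ with edges of length $1$. Attach to $p$ two leaves $p',x$ by edges of lengths $3/4$ and $3/2$, and attach $q',y$ to $q$ in the same way. Let $X$ be the vertex set of this tree with the path metric. Single linkage merges $p$ with $q$ before $x$ or $y$ has joined anything.

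Let $\kappa=2$ and $3/2\leq t<7/4$. The $1$-skeleton of $F_t(X)$ is the tree itself. The pair $\{p,p'\}$ is $t$-tight because it is short. The pair $\{x,p\}$ is $t$-tight because the points at distance less than $2t$ from $x$ are $x,p,p',z_0$. By Corollary \ref{Cor: bridges},
\[
\theta^*_2(t)=\big\{\{p,p',x\},\{z_0\},\dots,\{z_k\},\{q,q',y\}\big\}.
\]
Since $L_2=4$, Corollary \ref{Cor: noise} shows that this partition survives every perturbation of distortion less than $1/32$. Such a perturbation may replace each point by any number of nearby points.
\end{example}

The constant $L_\kappa$ is already forced by two special cases of Theorem \ref{Th: local}.

\begin{theorem}\label{Th: local sharp}
Let $\T$ be admissible and $L$-stable. Suppose that the following hold for every $X$, every nonempty $B\subset X$ and every $t>0$.
\begin{itemize}
\item[i)] If all edges of $F_t(X)$ leaving $B$ are $t$-necks, then $B$ is a union of blocks of $\theta(t)$.
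\item[ii)] If $\diam B\leq t$ and $d(B,X\setminus B)\geq\kappa t$, then $B$ is a block of $\theta(t)$.
\end{itemize}
Then $L\geq L_\kappa$.
\end{theorem}

\begin{proof}
On $S=\{x',x,y,y'\}$ let $d_0(x',x)=d_0(x,y)=d_0(y,y')=1$, and let the other distances be $2$. We apply Lemma \ref{L: marked} twice, with $m=2$. For $1\leq t<2$, the only edge of $F_t(X_0)$ leaving the set formed by $x$ and the copies of $x'$ is $\{x,y\}$, and it is a $t$-neck. By i), $u_{X_0}(x,y)\geq2$.

First let $d_1(x,y)=1/2$, and let the other distances be $3/2$. This is an ultrametric, so the lemma gives $2-1/2\leq L/2$. Thus $L\geq3$.

Next put $e=\frac{\kappa-1}{\kappa+1}$. Let $d_1(x,y)=1-e$ and $d_1(x',x)=d_1(y,y')=1+e$, and let the other distances be $2$. This is a metric with $\|d_0-d_1\|_\infty=e$. Since $1+e=\kappa(1-e)$, property ii) for $B=\{x,y\}$ gives $u_{X_1}(x,y)\leq1-e$. The lemma now gives $1+e\leq Le$, that is, $L\geq\frac{2\kappa}{\kappa-1}$.
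\end{proof}

Finally, we show that the conditions on bridges in \cite{M1} cannot be kept as they stand. We need only the case of \cite[Definition 7.4]{M1} with two intermediate points. Suppose that $\theta(t_{i-1})$ consists of two blocks $B_1,B_2$ and singletons $z_0,z_1,x_1,\dots,x_n,y_1,\dots,y_l$ such that, for all indices,
\begin{itemize}
\item $d(z_0,z_1)=t_i$, and $d(x_r,B_1)$, $d(z_0,B_1)$, $d(z_1,B_2)$, $d(y_j,B_2)$ are at most $t_i$;
\item $d(x_r,z_k)$, $d(z_k,y_j)$, $d(x_r,B_2)$, $d(y_j,B_1)$, $d(x_r,y_j)$, $d(B_1,B_2)$ are greater than $t_i$;
\item $\alpha<\max\{\#B_1,\#B_2\}$, $\alpha\,\#B_1>\#B_2$ and $\alpha\,\#B_2>\#B_1$.
\end{itemize}
Then an \textit{$\alpha$-bridge-unchaining} method must detect the partition
\[
\big\{B_1\cup\{x_1,\dots,x_n\},\ \{z_0\},\ \{z_1\},\ B_2\cup\{y_1,\dots,y_l\}\big\}.
\]
For $\alpha=1$ the conditions on the cardinalities are never met.

\begin{theorem}\label{Th: no bridge}
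Let $\alpha\geq2$. No stable, permutation invariant $HC$ method with $u\geq u_{SL}$ is $\alpha$-bridge-unchaining.
\end{theorem}

\begin{proof}
Suppose that $\T$ is such a method. For $0<s\leq1$, take a path $p,z_0,z_1,q$ with edges of lengths $s,1,1$. Attach leaves $x_1,\dots,x_4$ to $p$ and $y_1,\dots,y_4$ to $q$ by edges of length $1$. Attach one more leaf $y_5$ to $q$ by an edge of length $1/2$. Let $S_s$ be the vertex set with the path metric, and let $S_0$ be obtained by contracting the edge $\{p,z_0\}$.

Fix an integer $m>\max\{7,\alpha\}$. Let $X_{s,\eps}$ be the $\eps$-blow-up of $S_s$ in which $p$ becomes a set $P$ of $m+7$ points, $q$ becomes a set $Q$ of $m$ points, and the other points are unchanged. Put $X_{s,0}=S_s$.

We first choose the parameters. By continuity of $\T$ at $S_0$ and Lemma \ref{L: fibres} with $c=1/2$, there is $s_0\in(0,1/2)$ such that $P\cup\{z_0\}$ has $u$-diameter less than $1/2$ in $X_{s_0,\eps}$ for all $0<\eps\leq s_0$. The function $(s,\eps)\mapsto\dgh(\T X_{s,\eps},\T S_s)$ is continuous on the compact set $[s_0,1]\times[0,s_0]$ and vanishes for $\eps=0$. So we can fix $\eps\in(0,s_0]$ for which it is less than $s_0/2$ for all $s\in[s_0,1]$. Let $\theta_s$ and $u_s$ be the output of $\T$ on $X_{s,\eps}$. By Lemma \ref{L: fibres} with $c=s_0$, each of $P,Q$ is contained in a block of $\theta_s(1/2)$.

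Consider the sets
\begin{align*}
E_1&=\{s\in[s_0,1]:\ \theta_s(t)\text{ has a block with $m+8$ points for some }t<1\},\\
E_2&=\{s\in[s_0,1]:\ \theta_s(t)\text{ has a block with $m+11$ points for some }t\}.
\end{align*}
Since $u\geq u_{SL}$, at levels below $1$ every block with more than one point lies in $P\cup\{z_0\}$ or in $Q\cup\{y_5\}$. So the block in the definition of $E_1$ can only be $P\cup\{z_0\}$. We have $s_0\in E_1$. Also $1\notin E_1$, because for $s=1$ the point $z_0$ is at distance at least $1$ from all others.

\textit{The two sets cover $[s_0,1]$.} Let $s\notin E_1$ and take $t_i=1$, so that $1/2\leq t_{i-1}<1$. Then $\theta_s(t_{i-1})$ consists of $B_1=P$, a block $B_2$ equal to $Q$ or $Q\cup\{y_5\}$, and singletons. The conditions on the distances hold by construction. Those on the cardinalities hold because $\alpha<m$ and $\alpha m\geq2m>m+7$. Hence $P\cup\{x_1,\dots,x_4\}$ is a block at some level, and $s\in E_2$.

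\textit{They are disjoint.} Let $s\in E_1$ and suppose that $B$ is a block with $m+11$ points. The complement of the block $P\cup\{z_0\}$ has $m+10$ points. So $B$ meets that block, and therefore contains it together with exactly three more points. The permutations of $Q$, of $\{x_1,\dots,x_4\}$ and of $\{y_1,\dots,y_4\}$ are isometries fixing $P$, so they preserve $B$. Hence $B$ contains all or none of each of these three sets. Each has at least four points, so $B$ misses them. Only $z_1$ and $y_5$ remain, a contradiction.

\textit{They are open in $[s_0,1]$.} Let $t$ witness that $s$ belongs to $E_1$ or to $E_2$. After increasing $t$ slightly, we may assume that it is not a value of $u_s$. Choose $\eta\in(0,\eps)$ such that $u_s$ has no value in $[t-\eta,t+\eta]$. For $s'$ near $s$, stability gives a correspondence of distortion at most $\eta$ between the two outputs. Their nonzero distances are at least $\eps$, so this correspondence is a bijection. It carries $\theta_s(t)$ onto $\theta_{s'}(t)$, and so $t$ is also a witness for $s'$.

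Thus $E_1$ and $E_2$ split the interval $[s_0,1]$ into two nonempty open sets, which is impossible.
\end{proof}

\section{Discussion}\label{S: discussion}

The two unchaining properties of \cite{M1} behave differently with respect to stability. Weak unchaining is compatible with a Lipschitz bound in the Gromov--Hausdorff distance. Among admissible methods, its intrinsic form raises the best constant from $1$ to exactly $3$. Bridge-unchaining, in its original form and for $\alpha\geq2$, rules out even continuity for permutation invariant admissible methods. Corollary \ref{Cor: bridges} is a geometric substitute that is stable.

There is no conflict with the instability results of \cite{M2}. Those concern methods built from a test on the two blocks to be merged. Here an edge is delayed by a continuously varying amount, which may depend on points outside those blocks.

The methods have limits. They respond to the shape of the data, and by stability they cannot respond to the number of points in a tiny ball. They delay each merger of $SL$ by a bounded factor, so a sufficiently fine chain is never cut. For two blocks, Theorem \ref{Th: sharp} shows exactly how far any admissible Lipschitz method can go. Our lower bounds assume admissibility, and we have not determined the best constants without it. We have not tested the methods on real data, and it would be useful to reduce the running time below $O(n^4)$.

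\end{document}
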